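# Structured Estimation with Sub-Gaussian Noise: Gaussian Noise Is Not Least Favorable

Claude

*Autonomous unpublished manuscript*

## Abstract

Error bounds for structured linear estimation are usually proved for sub-Gaussian noise, while their optimality is usually certified by lower bounds for Gaussian noise. This paper determines how far apart the two minimax risks can be, for any norm ball of parameters, any fixed design with $n$ rows, and any norm measuring the error. We characterize the sub-Gaussian minimax risk up to absolute constants by a formula based on Gaussian widths, and show that a norm regularized estimator attains it. This risk exceeds the Gaussian one by at most a factor of order $\log n$, and the factor is attained already by independent bounded noise. More generally, when the Gaussian noise is made $t$ times larger, with $2\le t\le n$, the worst ratio has exact order $\log n/\log t$, or the square root of this for Euclidean error. Thus bounded noise can be more harmful than Gaussian noise of polynomially larger variance.

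## 1 Introduction

Many problems in high-dimensional and non-parametric learning take the form
$$y=X\theta^*+\xi,\qquad \theta^*\in\Omega_R=\{u\in\mathbb R^p: R(u)\le 1\}, \tag{1}$$
where $X\in\mathbb R^{n\times p}$ is a known non-zero design, $R$ is a norm describing the structure of $\theta^*$, and $\xi$ is noise. The error is measured in a second norm or seminorm $\|\cdot\|$. The noise is *$\sigma$-sub-Gaussian* if $E e^{\langle v,\xi\rangle}\le e^{\sigma^2\|v\|_2^2/2}$ for all $v\in\mathbb R^n$. The corresponding minimax risk is
$$\mathcal M_{\rm sg}(\sigma)=\inf_{\hat\theta}\ \sup_{\theta^*,\,\xi}\ \big(E\|\hat\theta(y)-\theta^*\|^2\big)^{1/2},$$
where the supremum is over all pairs of a parameter in $\Omega_R$ and a $\sigma$-sub-Gaussian noise law. Restricting the noise to $N(0,\sigma^2 I)$ gives the Gaussian minimax risk $\mathcal M_{\rm g}(\sigma)\le \mathcal M_{\rm sg}(\sigma)$.

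These risks are understood when the error norm or the parameter set is special. For a linear functional, both are determined by a modulus of continuity [5]. For prediction error $\|Xu\|_2$, both are determined by local entropy [14, 16]. For orthosymmetric quadratically convex sets in the sequence model with squared error, linear estimators are optimal up to a constant [7]. In all of these cases $\mathcal M_{\rm sg}\asymp\mathcal M_{\rm g}$.

For general error norms, the main approach is to confine the noise to a convex set and solve the resulting deterministic recovery problem. It underlies wavelet shrinkage [6], Nemirovski's estimators [13], and the generalized Dantzig selector [2]. The closest work to ours is that of Juditsky and Nemirovski [10, 11], who allow an arbitrary design. They prove optimality of linear and polyhedral estimates up to logarithmic factors when the parameter set and the dual ball of the error norm are ellitopes or spectratopes.

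There is also a general reason to expect the two risks to agree. By generic chaining [18], every norm of a sub-Gaussian vector is controlled by a Gaussian width. This yields error bounds for regularization with an arbitrary norm [1], and the comparison extends to all convex functions [19]. Recent work relates Gaussian widths to integrated Euclidean risks [15, 20]. However, the error of an optimal estimator need not be a convex function of the noise. Differences between the two noise models are known for other targets, such as the noise variance [3]. To our knowledge, two questions have remained open for model (1): what is the minimax risk for arbitrary $(R,X,\|\cdot\|)$, and is Gaussian noise always least favorable up to a constant?

In this paper, we answer the first question for sub-Gaussian noise. We answer the second in the negative and determine the size of the failure. The results fall into three groups.

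**Minimax risk under sub-Gaussian noise:** For a norm $N$ on $\mathbb R^n$, let $w(N)=E\,N(g)$ with $g$ standard Gaussian. This is the Gaussian width of the dual unit ball of $N$. We show that
$$\mathcal M_{\rm sg}(\sigma)\ \asymp\ \inf_N\ \sup\big\{\|u\| : R(u)\le 1,\ N(Xu)\le\sigma w(N)\big\}.$$
The risk is attained, up to a constant, by minimizing $N(y-X\theta)+\sigma w(N)R(\theta)$. A similar formula gives the optimal error at every confidence level $1-\delta\ge 15/16$.

**Comparison with Gaussian noise:** For every problem and every $t\ge2$,
$$\mathcal M_{\rm sg}(\sigma)\le C\Big(1+\frac{\log \operatorname{rank}X}{\log t}\Big)\mathcal M_{\rm g}(t\sigma).$$
For Euclidean error, the factor can be replaced by its square root.

**Sharpness of the comparison:** We construct a problem whose Gaussian risk at noise level $\tau\ge 2$ is $O(\log\tau)$, but whose risk under independent two-valued responses is of order $\log n$. For Euclidean error, the same construction gives $O(\sqrt{\log\tau})$ and $\sqrt{\log n}$.

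**The exact worst-case ratio:** Combining the last two results, for $n\ge 1024$ and $2\le t\le n$,
$$\sup_{p,\,X,\,R,\,\|\cdot\|}\frac{\mathcal M_{\rm sg}(\sigma)}{\mathcal M_{\rm g}(t\sigma)}\asymp\frac{\log n}{\log t},\qquad 
\sup_{p,\,X,\,R,\,\|\cdot\|}\frac{\mathcal M_{\rm sg}(\sigma)}{\mathcal M_{\rm g}(\sigma)}\asymp\log n .$$
When the error norm is fixed to be $\|\cdot\|_2$, the same statements hold for the ratios of squared risks.

Section 2 introduces the estimator, and Section 3 proves its optimality under sub-Gaussian noise. Section 4 gives the comparison, and Section 5 the matching construction. Section 6 discusses consequences, and Section 7 concludes. Proofs are in the appendix.

Throughout, $c$ and $C$ are positive absolute constants, and $\asymp$ means equality up to such constants. We write $R^*$ for the dual norm of $R$. Estimators are measurable functions of $y$, and may depend on $X$, $R$, $\|\cdot\|$ and the noise level.

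## 2 Error Set and Recovery Guarantees

Given a norm $N$ on $\mathbb R^n$ and $\lambda>0$, consider the convex program
$$\hat\theta\in\operatorname*{argmin}_{\theta\in\mathbb R^p}\ N(y-X\theta)+\lambda R(\theta). \tag{2}$$
Its error is governed by the following set and its radius in the error norm:
$$\mathcal E(N,\lambda)=\{u: R(u)\le1,\ N(Xu)\le\lambda\},\qquad \psi(N,\lambda)=\sup_{u\in \mathcal E(N,\lambda)}\|u\|.$$

**Lemma 1.** *For any $\theta^*\in\mathbb R^p$ and any $\xi$, the estimator (2) satisfies*
$$\|\hat\theta-\theta^*\|\le 2\Big(R(\theta^*)+\frac{N(\xi)}{\lambda}\Big)\psi(N,\lambda).$$

The lemma suggests taking $\lambda$ of the order of $N(\xi)$. As in [1], we calibrate it by a Gaussian width. With $\phi(N)=\sup_{\|z\|_2\le1}N(z)$ and $0<\delta\le1$, put
$$\lambda_\delta(N)=\sigma\Big(w(N)+\phi(N)\sqrt{\log(1/\delta)}\Big),\qquad \Psi_\delta=\inf_N\psi\big(N,\lambda_\delta(N)\big).$$
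Then $\Psi_1$ is the formula displayed in the introduction, and $\Psi_1\le\Psi_\delta$.

## 3 Minimax Risk under Sub-Gaussian Noise

We now show that optimizing $N$ in Lemma 1 loses only a constant. The obstruction to estimation is a random parameter whose image could equally well be noise.

**Definition 1.** A random vector $\Delta$ is *noise-like* if $\Delta\in\Omega_R$ almost surely and $X\Delta$ is $\sigma$-sub-Gaussian.

If all noise-like vectors are small, then a good norm $N$ exists.

**Lemma 2.** *Let $0<\delta\le1/16$ and $r>0$. If $P(\|\Delta\|>r)\le\delta$ for every noise-like $\Delta$, then $\Psi_\delta\le8r$.*

The proof adapts a duality between sub-Gaussian distributions and convex bodies of large Gaussian measure, which Dadush, Garg, Lovett and Nikolov [4] used for vector balancing.

Let $r_\delta$ be the infimum of all $r$ for which some estimator satisfies $P(\|\hat\theta-\theta^*\|>r)\le\delta$ for every $\theta^*\in\Omega_R$ and every $\sigma$-sub-Gaussian noise.

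**Theorem 1.** *For any norm $R$, any design $X$, any seminorm $\|\cdot\|$, any $\sigma>0$ and any $0<\delta\le1/16$,*
$$\tfrac1{64}\Psi_1\le\mathcal M_{\rm sg}(\sigma)\le C\Psi_1,\qquad \tfrac1{16}\Psi_\delta\le r_\delta\le C\Psi_\delta .$$
*The upper bounds hold even when the infimum over estimators is restricted to (2), with $\lambda=\lambda_1(N)$ and $\lambda=\lambda_\delta(N)$ respectively.*

No condition is placed on the design. In particular, the theorem covers ill-posed inverse problems, and designs that satisfy no restricted eigenvalue condition.

## 4 Comparison with Gaussian Noise

The lower bound in Theorem 1 uses $X\Delta$ as the noise. Under Gaussian noise we can instead use $\Delta$ as a prior, but the data may then reveal most of it. We therefore replace $\Delta$ by its posterior mean and repeat. Each step moves $\Delta$ by at most twice the Gaussian risk, and shrinks the mean square of $X\Delta$ by a factor $t^2$.

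**Theorem 2.** *Let $d=\operatorname{rank}X$ and $t\ge2$. For any norm $R$ and any seminorm $\|\cdot\|$,*
$$\mathcal M_{\rm sg}(\sigma)\le C\Big(1+\frac{\log d}{\log t}\Big)\mathcal M_{\rm g}(t\sigma).$$
*If $\|u\|=\|Au\|_2$ for a matrix $A$, then*
$$\mathcal M_{\rm sg}(\sigma)\le C\Big(1+\frac{\log d}{\log t}\Big)^{1/2}\mathcal M_{\rm g}(t\sigma).$$

Dividing the observation by two and using $\Omega_R/2\subseteq\Omega_R$ shows that $\mathcal M_{\rm g}(2\sigma)\le2\mathcal M_{\rm g}(\sigma)$. Hence the case $t=2$ also compares the two risks at the same noise level.

## 5 Sharpness of the Comparison

Our main construction shows that both parts of Theorem 2 are sharp, simultaneously for all $2\le t\le n$.

**Theorem 3.** *For every $n\ge1024$ there are $p$, a design $X\in\{0,\pm1\}^{n\times p}$ and a norm $R$ such that the following hold for all $\tau\ge2$.*

1. *For the error norm $R^*$, we have $\mathcal M_{\rm g}(\tau)\le C\log\tau$ and $\mathcal M_{\rm sg}(2)\ge c\log n$.*
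2. *For the error norm $\|\cdot\|_2$, we have $\mathcal M_{\rm g}(\tau)\le C\sqrt{\log\tau}$ and $\mathcal M_{\rm sg}(2)\ge c\sqrt{\log n}$.*

*The lower bounds hold already when the responses are independent, take values in $\{-2,2\}$, and have mean vector $X\theta^*\in[-1,1]^n$.*

Under Gaussian noise, the energy of a signal in a block of coordinates can be estimated even when the signal itself cannot [9]. We build a parameter with $\Theta(\log n)$ layers, in which the values in each layer determine where the later layers are located. Energy measurements in later layers then identify the earlier ones. With two-valued responses, every block has the same observed energy, and this information disappears. The main difficulty is to make the Gaussian estimator work on the entire norm ball, where signed mixtures can cancel each other's energy.

### 5.1 The Norm

Let $D=\lfloor\frac1{10}\log_2n\rfloor$ and $k_i=D^3\,64^i$. Consider the tree whose nodes at depth $i\le D$ form the set
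$$V_i=\big\{(s_1,\dots,s_i): s_l\in\{\pm1\}^{k_l}\big\}.$$
Write $v^j$ for the ancestor of $v$ at depth $j$. Note that $|V_j|\le e^{2k_j}$.

The coordinates of $\mathbb R^p$ are indexed by the non-root nodes. For $a\in V_i$ with $i\ge1$, let $\pi_a$ be the indicator vector of the path $\{a^1,\dots,a^i\}$. These vectors form a basis of $\mathbb R^p$, and we set
$$R\Big(\sum_a\alpha_a\pi_a\Big)=\sum_a|\alpha_a|,\qquad\text{so that}\qquad R^*(u)=\max_a|\langle\pi_a,u\rangle| .$$

### 5.2 The Design

Layer $i\in\{1,\dots,D\}$ consists of the rows $(i,m,z)$ with $1\le m\le k_i$ and $z\in\{0,1\}^{i-1}$. There are at most $D^3128^D\le2^{10D}\le n$ such rows in total. The remaining rows of $X$ are zero.

For $1\le j<i\le D$, $v\in V_j$ and $m\le k_i$, fix a bit $\beta_{i,m}(v)$. The *address* of $v$ is the string
$$z_{i,m}(v)=\big(\beta_{i,m}(v^1),\dots,\beta_{i,m}(v^j)\big).$$
The root has the empty address.

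For $v=(s_1,\dots,s_i)\in V_i$, the column $X_v$ has the entry $s_{i,m}$ in row $(i,m,z_{i,m}(v^{i-1}))$ for each $m\le k_i$, and zeros elsewhere. Thus $\|X_v\|_2^2=k_i$. The support of $X_v$ is determined by $s_1,\dots,s_{i-1}$, and its signs by $s_i$.

For $v\in V_j$ with $0\le j<i$, let $P_{i,v}$ be the coordinate projection onto the rows $(i,m,z)$ for which $z$ begins with $z_{i,m}(v)$. It has rank $k_i2^{i-1-j}$, and
$$P_{i,v^j}X_v=X_v\qquad\text{for all } v\in V_i,\ j<i. \tag{3}$$
We choose the bits so that columns whose paths separate early have little overlap.

**Lemma 3.** *The bits can be chosen so that the following holds. Let $0\le h<i\le D$ and $j=\lfloor(h+i)/2\rfloor$. If $v,b\in V_i$ and $v^{h+1}\ne b^{h+1}$, then*
$$|\langle X_v,X_b\rangle|\le\|P_{i,v^j}X_b\|_2^2\le3\cdot2^{-(i-h)/2}\,k_i .$$

## 6 Examples and Applications

**Linear functionals:** Let $\|u\|=|\langle a,u\rangle|$, and let $\omega=\sup\{|\langle a,u\rangle|:u\in\Omega_R,\ \|Xu\|_2\le\sigma\}$ be the modulus of continuity. Since $\phi(N)\le\sqrt{\pi/2}\,w(N)$, we have $\Psi_1\ge\sqrt{2/\pi}\,\omega$. By convex duality, $a=a_1+X^Tv$ with $R^*(a_1)+\sigma\|v\|_2=\omega$. Taking $N(z)=|\langle v,z\rangle|+\epsilon\|z\|_2$ and letting $\epsilon\to0$ gives $\Psi_1\le\omega$. So, up to constants, Theorem 1 extends the characterization in [5] from linear functionals to all error norms.

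**Prediction error:** Let $\|u\|=\|Xu\|_2$. Inequalities (6) and (8) in Appendix C, with $t=2$ and $j=0$, give $E\|X\Delta\|_2^2\le\frac43\mathcal M_{\rm g}(2\sigma)^2$ for every noise-like $\Delta$. Hence $\mathcal M_{\rm sg}\asymp\mathcal M_{\rm g}\asymp\Psi_1$, in agreement with [14, 16]. Theorem 3 shows that this equivalence fails for the parameter error $\|\hat\theta-\theta^*\|_2$.

**Limits of deterministic recovery:** Suppose $P(N(g)\le1)\ge3/4$, and suppose an estimator has error at most $r$ whenever $\theta^*\in\Omega_R$ and $N(\xi)\le\sigma$. For $u\in\mathcal E(N,\sigma)$, the observation $y=0$ is compatible with both $u$ and $-u$, so $\psi(N,\sigma)\le r$. Lemma 4 in Appendix A gives $w(N)\le2$, and therefore $\Psi_1\le2r$.

Consequently, under Gaussian noise, the best guarantee obtainable by confining the noise to a symmetric convex body has order $\Psi_1$. By Theorems 2 and 3, such a guarantee is always within $O(\log n)$ of the minimax risk, and on some problems it must lose that factor.

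## 7 Conclusions

For arbitrary norm balls, designs and error norms, the sub-Gaussian minimax risk is given by one geometric formula and is attained by norm regularization. Gaussian lower bounds certify this risk only up to a logarithmic factor. Removing that factor can require polynomially larger Gaussian noise.

Several questions remain. The optimal norm $N$ comes from duality, and we make no claim that it can be computed efficiently. Our arguments use the symmetry of the parameter set. In Theorem 3, $p$ is exponential in a power of $n$. Finally, the noise in that theorem is independent but not identically distributed, since its law depends on the mean, as in binary regression. We do not know whether a separation is possible for i.i.d. noise.

# Appendix

## A Background and Preliminaries

### A.1 Gaussian Width

Every norm $N$ is $\phi(N)$-Lipschitz, so the Gaussian Poincaré inequality gives $\operatorname{Var}N(g)\le\phi(N)^2$. There is also a vector $v$ with $\|v\|_2=\phi(N)$ and $N\ge|\langle v,\cdot\rangle|$, so $\phi(N)\le\sqrt{\pi/2}\,w(N)$.

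We use the following consequence of generic chaining and the majorizing measure theorem; see [18, Theorems 2.2.27 and 2.4.1] and [1, Appendix C].

**Theorem 4.** *There is an absolute constant $C_0$ such that, for every $\sigma$-sub-Gaussian $\xi$, every norm $N$ and every $0<\delta\le1$,*
$$P\big(N(\xi)>C_0\lambda_\delta(N)\big)\le\delta,\qquad \big(E\,N(\xi)^2\big)^{1/2}\le C_0\,\sigma w(N).$$

We also need a converse for Gaussian vectors.

**Lemma 4.** *If $0<\delta\le1/16$ and $P(N(g)>1)\le5\delta$, then $w(N)\le2$ and $\phi(N)\sqrt{\log(1/\delta)}\le2$.*

*Proof:* Write $\phi=\phi(N)$. The vector $v$ above gives $P(|g_1|>1/\phi)\le5\delta\le5/16<P(|g_1|>1)$, so $\phi\le1$. The median of $N(g)$ is at most one, and a mean differs from a median by at most the standard deviation. Thus $w(N)\le2$.

The standard bound $P(|g_1|>x)\ge\frac12e^{-x^2}$ gives $\log(1/\delta)\le\phi^{-2}+\log10\le4\phi^{-2}$. ∎

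### A.2 Tail Bounds and the Minimax Theorem

For a fixed vector $a$, an orthogonal projection $Q$ of rank $q$, and $x>0$, each of the inequalities
$$|\langle a,g\rangle|\le\|a\|_2\sqrt{2x},\qquad \big|\|Qg\|_2^2-q\big|\le2\sqrt{qx}+2x \tag{4}$$
fails with probability at most $2e^{-x}$. The second is from [12, Lemma 1].

We use the following case of Fan's minimax theorem [8]. Let $\mathcal P$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal Q$ be a convex set. If $F:\mathcal P\times\mathcal Q\to\mathbb R$ is affine in each argument and continuous in the first, then $\max_{\mathcal P}\inf_{\mathcal Q}F=\inf_{\mathcal Q}\max_{\mathcal P}F$.

## B Minimax Risk under Sub-Gaussian Noise

### B.1 Proof of Lemma 1

Let $u=\hat\theta-\theta^*$, so that $Xu=\xi-(y-X\hat\theta)$. The triangle inequality and the optimality of $\hat\theta$ give
$$N(Xu)+\lambda R(u)\le N(\xi)+\lambda R(\theta^*)+N(y-X\hat\theta)+\lambda R(\hat\theta)\le2\big(N(\xi)+\lambda R(\theta^*)\big).$$
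Hence $u\in2\big(R(\theta^*)+N(\xi)/\lambda\big)\,\mathcal E(N,\lambda)$. ∎

### B.2 Proof of Lemma 2

Replacing $X$ by $X/\sigma$, we may assume $\sigma=1$. Let
$$\ell(u)=\min\{1,(\|u\|/r-1)_+\}.$$
This function is continuous and even, and $E\ell(\Delta)\le\delta$ for every noise-like $\Delta$.

Let $\mathcal P$ be the set of probability measures on $\Omega_R$, which is compact in the weak topology. Let $\mathcal Q$ be the cone of finite non-negative combinations of the functions
$$z\mapsto\cosh\langle v,z\rangle-e^{\|v\|_2^2/2},\qquad v\in\mathbb R^n.$$
Every $q\in\mathcal Q$ is convex and even, and satisfies $Eq(g)=0$. Define
$$F(\mu,q)=\int\big(\ell(u)-q(Xu)\big)\,d\mu(u).$$

Fix $\mu\in\mathcal P$. If $\int\cosh\langle v,Xu\rangle\,d\mu>e^{\|v\|_2^2/2}$ for some $v$, then $\inf_qF(\mu,q)=-\infty$. Otherwise, a draw from $\mu$ multiplied by an independent random sign is noise-like, so $F(\mu,0)\le\delta$. Thus $\max_\mu\inf_qF\le\delta$. By the minimax theorem, there is $q\in\mathcal Q$ such that
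$$\ell(u)\le H(Xu)\quad\text{for all }u\in\Omega_R,\qquad\text{where } H=q+2\delta. \tag{5}$$

Since $H$ is convex and even, $H\ge H(0)\ge\ell(0)=0$. Since $EH(g)=2\delta$, Markov's inequality gives $P(H(g)>1/2)\le4\delta$. Let $T$ be the intersection of $\{H\le1/2\}$ with a centered Euclidean ball so large that $P(g\notin T)\le5\delta$. Then $T$ is compact, convex and symmetric, and has positive volume. It is therefore the unit ball of a norm $N$.

If $u\in\mathcal E(N,1)$, then (5) gives $\ell(u)\le1/2$, so $\|u\|\le2r$. Lemma 4 gives $\lambda_\delta(N)\le4$. Hence
$$\Psi_\delta\le\psi(N,4)\le4\psi(N,1)\le8r. \qquad ∎$$

### B.3 Proof of Theorem 1

By Lemma 1 and Theorem 4, the estimator (2) with $\lambda=\lambda_\delta(N)$ has error at most $2(1+C_0)\psi(N,\lambda)$ with probability at least $1-\delta$. With $\lambda=\lambda_1(N)$, the same bound holds in root mean square. Taking the infimum over $N$ proves both upper bounds.

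Conversely, suppose that an estimator $f$ has error at most $r>0$ with probability at least $1-\delta$, for every parameter and every $\sigma$-sub-Gaussian noise. Zero noise is allowed, so
$$\|f(Xu)-u\|\le r\qquad\text{for all }u\in\Omega_R.$$
Let $\Delta$ be noise-like. The parameter $\theta^*=0$ with noise $X\Delta$ is also allowed, so $P(\|f(X\Delta)\|>r)\le\delta$. Together these give $P(\|\Delta\|>2r)\le\delta$. By Lemma 2, $\Psi_\delta\le16r$, and hence $\Psi_\delta\le16r_\delta$.

Finally, Chebyshev's inequality gives $r_{1/16}\le4\mathcal M_{\rm sg}(\sigma)$. Therefore $\Psi_1\le\Psi_{1/16}\le64\mathcal M_{\rm sg}(\sigma)$. ∎

## C Comparison with Gaussian Noise

### C.1 Proof of Theorem 2

Rescale $X$ so that $t\sigma=1$, and write $M=\mathcal M_{\rm g}(1)$. Let $\Delta_0$ be noise-like. With standard Gaussian vectors $g_0,g_1,\dots$, independent of each other and of $\Delta_0$, define
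$$Z_j=X\Delta_j,\qquad Y_j=Z_j+g_j,\qquad \Delta_{j+1}=E[\Delta_j\mid Y_j].$$
By convexity of $\Omega_R$ and Jensen's inequality, every $\Delta_j$ is noise-like.

**Step 1: the images contract.** We use a standard bound on conditional means by mutual information (see, e.g., [17]). For any law $\nu$ and any $v$, the Donsker–Varadhan inequality gives
$$\Big\langle v,\int z\,d\nu(z)\Big\rangle\le \mathrm{KL}(\nu\,\|\,P_{Z_j})+\tfrac12\sigma^2\|v\|_2^2 .$$
Optimize over $v$, take $\nu$ to be the law of $Z_j$ given $Y_j$, and average. This yields $E\|Z_{j+1}\|_2^2\le2\sigma^2I(Z_j;Y_j)$. Moreover,
$$I(Z_j;Y_j)\le E\,\mathrm{KL}\big(N(Z_j,I)\,\|\,N(0,I)\big)=\tfrac12E\|Z_j\|_2^2 .$$
Therefore
$$E\|Z_{j+1}\|_2^2\le t^{-2}E\|Z_j\|_2^2. \tag{6}$$
The vector $Z_0$ is centered, lies in a $d$-dimensional subspace, and has covariance at most $\sigma^2I$. Thus $E\|Z_0\|_2^2\le d$, and $E\|Z_J\|_2^2\le1$ for $J=\lceil\log d/\log t\rceil$.

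**Step 2: each step is short.** For any estimator $f$, Jensen's inequality gives
$$\|\Delta_{j+1}-f(Y_j)\|\le E\big[\|\Delta_j-f(Y_j)\|\ \big|\ Y_j\big].$$
Taking $f$ arbitrarily close to minimax and using the triangle inequality,
$$\big(E\|\Delta_j-\Delta_{j+1}\|^2\big)^{1/2}\le2M. \tag{7}$$
If $\|u\|=\|Au\|_2$, the posterior mean is both an orthogonal projection and the Bayes estimator. In that case,
$$E\|\Delta_j\|^2-E\|\Delta_{j+1}\|^2=E\|\Delta_j-\Delta_{j+1}\|^2\le M^2. \tag{8}$$

**Step 3: the last vector is small.** Let $u\in\Omega_R$ with $\|Xu\|_2\le1$. The minimum of the densities of $N(Xu,I)$ and $N(-Xu,I)$ has integral at least $P(|N(0,1)|>1)>0.3$. Integrating the inequality $\|f(y)-u\|+\|f(y)+u\|\ge2\|u\|$ against this minimum shows that $\|u\|\le4M$. By scaling,
$$\|u\|\le4M\max\{1,\|Xu\|_2\}\qquad\text{for all } u\in\Omega_R.$$
Step 1 now gives $E\|\Delta_J\|^2\le32M^2$.

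**Step 4: summation.** Summing (7) gives $(E\|\Delta_0\|^2)^{1/2}\le(2J+6)M$. In the Euclidean case, summing (8) gives $(E\|\Delta_0\|^2)^{1/2}\le\sqrt{J+32}\,M$. Let $B$ denote the applicable bound. It holds for every noise-like $\Delta_0$, so Chebyshev's inequality and Lemma 2 give $\Psi_1\le\Psi_{1/16}\le32B$. Theorem 1 completes the proof. ∎

## D Sharpness of the Comparison

### D.1 Proof of Lemma 3

Choose all bits independently and uniformly. Fix $1\le j<i$ and two nodes of $V_j$ whose last common ancestor has depth $h'$. Their addresses in layer $i$ agree with probability $2^{-(j-h')}$, independently for each $m\le k_i$. By Hoeffding's inequality, the fraction of indices $m$ for which they agree exceeds $2^{-(j-h')}+2^{-(i-j)}$ with probability at most
$$\exp\big(-2k_i4^{-(i-j)}\big)\le e^{-32k_j}.$$
There are at most $e^{4k_j}$ pairs of nodes in $V_j$. The probability of any violation, over all $i$ and $j$, is thus at most $D^2e^{-28k_1}<1$. Fix bits with no violation.

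Now take $h,i,j,v,b$ as in the lemma. The first inequality follows from (3), because all entries of $X$ lie in $\{0,\pm1\}$. If $j=0$, then $i=1$ and the second inequality is trivial. Otherwise, $\|P_{i,v^j}X_b\|_2^2$ is the number of indices $m$ with $z_{i,m}(b^j)=z_{i,m}(v^j)$. The last common ancestor of these two nodes has depth at most $h$, so this number is at most
$$\big(2^{-(j-h)}+2^{-(i-j)}\big)k_i\le(\sqrt2+1)\,2^{-(i-h)/2}k_i. \qquad ∎$$

### D.2 Proof of Theorem 3: Lower Bounds

Columns at different depths have disjoint supports, so every $X\pi_a$ lies in $\{0,\pm1\}^n$. Hence $X\theta\in[-1,1]^n$ for all $\theta\in\Omega_R$. Let the responses be independent, take values in $\{-2,2\}$, and have mean vector $X\theta$. By Hoeffding's lemma, $y-X\theta$ is $2$-sub-Gaussian.

Draw $a=(s_1,\dots,s_D)$ uniformly from $V_D$, and let $\theta=\pi_a$. Write $y^{(i)}$ for the responses in layer $i$.

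Condition on $s_1,\dots,s_{i-1}$ and $y^{(1)},\dots,y^{(i-1)}$. The support of $X_{a^i}$ is then fixed, and its signs $s_i$ are independent and uniform. Therefore $y^{(i)}$ has independent coordinates, each uniform on $\{-2,2\}$, whatever the conditioning values. Applying this for $i=2,\dots,D$ shows that $(y^{(2)},\dots,y^{(D)})$ is independent of $(s_1,y^{(1)})$.

It follows that the posterior law of $s_1$ depends only on $y^{(1)}$. Under this law the coordinates of $s_1$ are independent, and each matches the sign of its response with probability $3/4$.

Let $a'$ be a second draw from the posterior, conditionally independent of $a$ given $y$. The first components of $a$ and $a'$ agree with probability $(5/8)^{k_1}\le1/2$. When they disagree, the two paths are disjoint, so
$$R^*(\pi_a-\pi_{a'})\ge D,\qquad \|\pi_a-\pi_{a'}\|_2^2=2D.$$
The pairs $(a,y)$ and $(a',y)$ have the same law. Hence, for any estimator $f$ and any norm,
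$$\big(E\|\pi_a-\pi_{a'}\|^2\big)^{1/2}\le2\big(E\|f(y)-\pi_a\|^2\big)^{1/2}.$$
The minimax risk is thus at least $D/3$ in the norm $R^*$, and at least $\sqrt D/2$ in the Euclidean norm. ∎

### D.3 Proof of Theorem 3: Upper Bounds

Let $y=X\theta+\tau g$, where $\theta=\sum_a\alpha_a\pi_a$ and $\sum_a|\alpha_a|\le1$. For $v\in V_i$, and for $b\in V_j$ with $1\le j<i$, define the following quantities and their unbiased estimates:
$$L_v=\frac{\langle X_v,X\theta\rangle}{k_i},\qquad \tilde L_v=\frac{\langle X_v,y\rangle}{k_i},$$
$$S_{i,b}=\frac{\|P_{i,b}X\theta\|_2^2}{k_i},\qquad \tilde S_{i,b}=\frac{\|P_{i,b}\,y\|_2^2-\tau^2\operatorname{rank}P_{i,b}}{k_i}.$$

**The estimator.** For $v\in V_i$, set
$$U_v=\min\Big\{1,\ \min_{1\le j<i}\big(\tilde S_{i,v^j}+2\tau^2\,2^{-(i-j)}\big)_+^{1/2}\Big\},$$
with $U_v=1$ when $i=1$. Let $\tilde\theta_v$ be the point of $[-U_v,U_v]$ nearest to $\tilde L_v$. The estimate $\hat\theta$ is a measurably chosen minimizer of $R^*(u-\tilde\theta)$ over $u\in\Omega_R$.

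For the analysis, let $\mu_v$ be the sum of $|\alpha_a|$ over all $a$ in the subtree rooted at $v$. Then $|\theta_v|\le\mu_v$ and $\sum_{v\in V_i}\mu_v\le1$. Consequently, $|L_v|\le1$ and $S_{i,b}\le1$.

Call a non-root node $v$ *heavy* if $\mu_v\ge1/D$. There are at most $D$ heavy nodes at each depth, and the heavy nodes on any path form an initial segment of it.

**Step 1: bias.** We claim that for every $i_0\ge1$ and every $v\in V_{i_0}$,
$$\sum_{i\le i_0}|L_{v^i}-\theta_{v^i}|\le8. \tag{9}$$
The left side is a seminorm of $\theta$, so it suffices to take $\theta=\pi_a$. Let $h$ be the depth of the last common ancestor of $v$ and $a$.

For $i\le h$, we have $L_{v^i}=\theta_{v^i}=1$. For $i>h$, we have $\theta_{v^i}=0$. In that case $L_{v^i}=0$ if $i$ exceeds the depth of $a$, and otherwise $|L_{v^i}|\le3\cdot2^{-(i-h)/2}$ by Lemma 3. The sum is at most $3/(\sqrt2-1)<8$.

**Step 2: a good event.** Let $G$ be the event that
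$$|\tilde L_v-L_v|\le\tau\,2^{-i}\quad\text{for all } i \text{ and all heavy }v\in V_i, \tag{10}$$
$$|\tilde S_{i,b}-S_{i,b}|\le2\tau^2\,2^{-(i-j)}\quad\text{for all }1\le j<i\le D\text{ and all }b\in V_j. \tag{11}$$
Since $\tilde L_v$ has variance $\tau^2/k_i$, Chebyshev's inequality shows that (10) fails with probability at most $\sum_iD\,4^i/k_i\le D^{-2}/15$.

For (11), put $l=i-j$ and $Q=P_{i,b}$, and write
$$k_i(\tilde S_{i,b}-S_{i,b})=2\tau\langle QX\theta,g\rangle+\tau^2\big(\|Qg\|_2^2-\operatorname{rank}Q\big).$$
Apply (4) with $x=3k_j=3\cdot64^{-l}k_i$. We have $\|QX\theta\|_2^2\le k_i$, $\operatorname{rank}Q=k_i2^{l-1}$ and $2\tau\le\tau^2$. So, except with probability $4e^{-3k_j}$,
$$|\tilde S_{i,b}-S_{i,b}|\le\tau^2\big(\sqrt6\cdot8^{-l}+\sqrt6\cdot32^{-l/2}+6\cdot64^{-l}\big)\le2\tau^2\,2^{-l}.$$
Since $|V_j|\le e^{2k_j}$, condition (11) fails with probability at most $4D^2e^{-k_1}\le D^{-2}/2$. Thus $P(G^c)\le D^{-2}$.

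**Step 3: clipping.** Assume that $G$ holds, and let $v\in V_i$. By (3) and the Cauchy–Schwarz inequality, $|L_v|\le S_{i,v^j}^{1/2}$ for every $1\le j<i$. Hence (11) gives $|L_v|\le U_v$, together with
$$U_v\le S_{i,v^j}^{1/2}+2\tau\,2^{-(i-j)/2}\qquad(1\le j<i). \tag{12}$$
Because the clipping interval contains $L_v$,
$$|\tilde\theta_v-L_v|\le\min\big\{|\tilde L_v-L_v|,\ 2U_v\big\}. \tag{13}$$

**Step 4: summing along a path.** Continue to assume $G$. Fix $v\in V_{i_0}$, and let $v^1,\dots,v^h$ be the heavy nodes on its path, where possibly $h=0$. For $i\le h$, inequalities (10) and (13) give
$$|\tilde\theta_{v^i}-L_{v^i}|\le\min\{2,\ \tau\,2^{-i}\}.$$
For $h<i\le i_0$, we claim that
$$U_{v^i}\le\frac1D+3\tau\,2^{-(i-h)/4}. \tag{14}$$

For $i=h+1$, this follows from $U_{v^i}\le1$. For $i\ge h+2$, put $j=\lfloor(h+i)/2\rfloor$, so that $1\le j<i$. By the triangle inequality,
$$S_{i,v^j}^{1/2}\le k_i^{-1/2}\sum_{b\in V_i}|\theta_b|\,\|P_{i,v^j}X_b\|_2 .$$
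The descendants of $v^{h+1}$ contribute at most $\mu_{v^{h+1}}<1/D$ to the right side. By Lemma 3, all other nodes together contribute at most $\sqrt3\cdot2^{-(i-h)/4}$. Since $i-j\ge(i-h)/2$ and $\tau\ge2$, inequality (12) proves (14).

Combining (9), (13) and (14), we obtain
$$|\langle\pi_v,\tilde\theta-\theta\rangle|\le10+4\sum_{l\ge1}\min\{1,\ 3\tau\,2^{-l/4}\}\le C\log\tau .$$
This holds for every $v$, so $R^*(\tilde\theta-\theta)\le C\log\tau$ on $G$.

**Step 5: the two risks.** By the definition of $\hat\theta$, we have $R^*(\hat\theta-\theta)\le2R^*(\tilde\theta-\theta)$. Also, $R^*\le D$ on $\Omega_R$, so $R^*(\hat\theta-\theta)\le2D$ always. Therefore
$$E\,R^*(\hat\theta-\theta)^2\le C\log^2\tau+4D^2P(G^c)\le C\log^2\tau .$$
This is the upper bound in part 1. Finally, both $\hat\theta$ and $\theta$ lie in $\Omega_R$, so
$$\|\hat\theta-\theta\|_2^2\le R(\hat\theta-\theta)\,R^*(\hat\theta-\theta)\le2R^*(\hat\theta-\theta).$$
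Taking expectations gives the upper bound in part 2. ∎
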